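# Necessary and Sufficient Penalty Levels for Empirical Likelihood Inference over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood can be computed over a decentralized network by giving each node its own Lagrange multiplier and joining neighboring multipliers with a fused lasso penalty of level $\eta_n$. Let $K$ nodes each hold $n\to\infty$ independent and identically distributed observations, let $N=Kn$, and fix the number of estimating equations. Du and Wang (2024) obtain the pooled multiplier and a chi-squared limit when $\eta_n/(K\sqrt{n\log K})\to\infty$. This article finds, for every sequence of connected networks, the necessary and sufficient condition on $\eta_n$ for either conclusion to hold in all models with a finite, nonsingular covariance. The condition involves two explicit functions of the edge cuts, and $K$ may grow at any rate. In particular, $\kappa\eta_n/\sqrt N\to\infty$ suffices, where $\kappa$ is the edge connectivity. For a single model, the two conclusions have the same threshold to first order, and under a tail condition we identify its constant. We also find the necessary and sufficient condition for recovering the pooled multiplier, when it exists, in all models and at all fixed parameter values with $q\ge2$ finite moments. There the earlier order $N^2$ falls to at most $N^{3/2}/\kappa$.

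## 1. Introduction

Large datasets are often held by many machines, each of which can communicate only with its neighbors. Inference in such a network should be as accurate as inference from the pooled data, although no machine sees all of them.

Empirical likelihood (Owen, 1988, 1990; Qin and Lawless, 1994) is attractive here because its chi-squared calibration needs no variance estimate. Its Lagrange multiplier, however, depends on the whole sample. Zhou, She and Song (2023) and Wang, Du and Sheng (2024) develop distributed versions that use a central machine. Du and Wang (2024) remove the central machine by assigning a multiplier to each node and penalizing differences along edges at a level $\eta_n$. Their main theorem states that all local multipliers equal the pooled one, with probability tending to one, if

$$
\eta_n/N^2\to\infty\ \text{ at an arbitrary parameter},\qquad \eta_n/(K\sqrt{n\log K})\to\infty\ \text{ near the true parameter}.\tag{1}
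$$

The chi-squared limit follows. The conditions in (1) are only sufficient, and they do not depend on the edges of the network.

The deterministic side of the problem is well understood. Hallac, Leskovec and Boyd (2015) note that a finite penalty forces consensus. Ben-Ameur, Bianchi and Jakubowicz (2013) identify the critical penalty as a dual norm of the local gradients and express it through cuts. They also show that a finite penalty limits the influence of unreliable nodes, which is one reason to ask how small it can be. For total variation denoising, Sardy and Monajemi (2016) study the critical penalty under Gaussian noise on lattices. To our knowledge, no earlier result gives a necessary and sufficient condition on an arbitrary network under a second moment assumption, or decides whether the chi-squared limit can survive well below the critical penalty.

In this article, we replace both conditions in (1) by conditions that are necessary and sufficient, over the relevant class of models, on every sequence of connected networks. At the true parameter we use only the assumptions of Du and Wang (2024). At other parameter values we state the continuity or moment assumption that is needed. The gain can be large: on a complete graph with $K\to\infty$, the order $K\sqrt{n\log K}$ becomes $\sqrt{n/K}$. We further prove that, in each model with a finite nonsingular covariance, the chi-squared limit at level $\eta_n$ forces exact recovery at level $(1+\epsilon)\eta_n$. Under a tail condition we find the critical level with its constant.

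The main difficulty is to control sums over exponentially many cuts with only two moments. We sort the nodes by the number of edges needed to separate them from half of the network, and show that small cuts have small Vapnik–Chervonenkis (VC) dimension on each layer. The use of VC dimension and connectivity for small cuts comes from work on network failure detection; see Kleinberg, Sandler and Slivkins (2008). Our counting argument borrows the binary labels of the isolating cuts method of Li and Panigrahi (2020). We combine the layers by truncation and a Fuk–Nagaev inequality, as Einmahl and Li (2008) do for the law of the iterated logarithm. The resulting criterion has a heavy-tail part and a Gaussian part, like the central limit theorem of Alexander (1987) for VC classes.

Section 2 describes the method and states the main results. Section 3 evaluates the conditions on specific networks, and Section 4 discusses their scope. All proofs are in the Appendix.

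## 2. Methodology and Asymptotic Properties

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $K\ge2$ nodes. Node $i$ holds $X_{ij}$, $j=1,\dots,n$, and all $N=Kn$ observations are independent copies of $X$. A *model* consists of the law of $X$, an $\mathbb R^r$-valued estimating function $g(X;\theta)$, and a value $\theta_0$ with $\mathrm E g(X;\theta_0)=0$. Limits are taken as $n\to\infty$. The model and $r$ are fixed, while $K$, $\mathcal G$ and $\eta_n>0$ are nonrandom and may depend on $n$ in any way. We write $\|\cdot\|$ for the Euclidean and operator norms.

Put $g_{ij}=g(X_{ij};\theta)$ and $\ell_i(\lambda)=-2\sum_j\log(1+\lambda^\top g_{ij})$, with value $+\infty$ if some argument of the logarithm is not positive. For $\Lambda=(\lambda_1,\dots,\lambda_K)$, the objective of Du and Wang (2024) is

$$
\ell_{lasso}(\Lambda)=\sum_{i=1}^K\ell_i(\lambda_i)+\eta_nP(\Lambda),\qquad P(\Lambda)=\sum_{\{i,i'\}\in\mathcal E}\|\lambda_i-\lambda_{i'}\|.
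$$

Let $\mathcal H$ be the event that $0$ is interior to the convex hull of the $g_{ij}$. On $\mathcal H$, the function $\sum_i\ell_i$ has a unique minimizer $\widehat\lambda^*$, and $\ell_{lasso}$ has a minimizer $\widehat\Lambda=(\widehat\lambda_1,\dots,\widehat\lambda_K)$. Write $\widehat\Lambda^*=(\widehat\lambda^*,\dots,\widehat\lambda^*)$. The distributed and pooled statistics are

$$
W(\theta)=-\sum_i\ell_i(\widehat\lambda_i),\qquad W^*(\theta)=-\sum_i\ell_i(\widehat\lambda^*).
$$

By strict convexity of $-\log$, $W$ does not depend on the choice of minimizer. Both statistics are set to $+\infty$ off $\mathcal H$.

We say that *fusion holds* at $\theta$, or along a sequence $\theta_n$, if

$$
\Pr\big(\mathcal H\text{ occurs and }\widehat\Lambda^*\text{ is not the unique minimizer of }\ell_{lasso}\big)\to0 .
$$

We say that *Wilks' limit holds* if $W(\theta_0)\overset{d}{\to}\chi^2_{(r)}$. The following assumptions are those of Du and Wang (2024).

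**Assumption 1.** The graph $\mathcal G$ is connected.

**Assumption 2.** The matrix $\Sigma=\mathrm E\{g(X;\theta_0)g(X;\theta_0)^\top\}$ is finite and positive definite.

Assumption 2 says nothing about other parameter values. We therefore call a nonrandom sequence $\theta_n$ *local* if

$$
\mathrm E\|g(X;\theta_n)-g(X;\theta_0)\|^2\to0,\qquad \|\mathrm Eg(X;\theta_n)\|=O(N^{-1/2}).
$$

The constant sequence $\theta_0$ is always local. If $g$ is mean-square continuous at $\theta_0$ and its mean is Lipschitz there, every $\theta_n=\theta_0+O(N^{-1/2})$ is local. Under Assumption 2, $\Pr(\mathcal H)\to1$ along local sequences.

We next describe the network. Let $\mathcal S$ be the family of nonempty sets of at most $K/2$ nodes, and let $\partial S$ be the set of edges leaving $S$. For $k=0,1,\dots$, define

$$
\mathcal S_k=\{S\in\mathcal S:|\partial S|\le2^k\},\qquad U_k=\bigcup_{S\in\mathcal S_k}S,\qquad v_k=|U_k|,\qquad m_k=\max_{S\in\mathcal S_k}|S|,
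$$

with $m_k=0$ if $\mathcal S_k$ is empty. Thus $v_k$ counts the nodes that some cut of at most $2^k$ edges can detach, and $m_k$ is the largest number that one such cut detaches. Put $\sigma_k=2^{-k}\sqrt{m_k}$, and let $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$ be these numbers in decreasing order. Define

$$
\nu_\alpha=\max_{k\ge0}\frac{v_k^\alpha}{2^k},\qquad \nu=\nu_{1/2},\qquad \psi=\max_{l\ge1}\sigma_{(l)}\sqrt{\log_2(l+1)},\qquad \sigma=\max_{S\in\mathcal S}\frac{\sqrt{|S|}}{|\partial S|}.
$$

Rounding $|\partial S|$ up to a power of two shows that $\sigma\le2\psi$.

**Theorem 2.1.** *Suppose Assumption 1 holds, and fix $r\ge1$. The following statements are equivalent.*

*(a) In every model satisfying Assumption 2, fusion holds along every local sequence.*

*(b) In every model satisfying Assumption 2, Wilks' limit holds.*

*(c) The tuning parameter satisfies*

$$
\liminf_{n\to\infty}\frac{\eta_n}{\sqrt n\,\nu}>0\qquad\text{and}\qquad\frac{\eta_n}{\sqrt n\,\psi}\to\infty.\tag{2}
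$$

The first condition in (2) guards against one large observation behind a small cut. The second guards against the Gaussian fluctuations of whole groups of nodes. Section 3 shows that neither can be dropped.

A particular model may tolerate a smaller penalty. For $x=(x_1,\dots,x_K)\in(\mathbb R^r)^K$ with average $\bar x$, define the seminorm

$$
\|x\|_{\mathcal G}=\sup\Big\{\sum_i(x_i-\bar x)^\top u_i:\ P(u)\le1\Big\}.
$$

For an array such as $g=(g_{ij})$, we apply it to the node totals $g_i=\sum_jg_{ij}$.

**Theorem 2.2.** *Fix a model, suppose Assumptions 1 and 2 hold, and let $\theta=\theta_0$. The following statements are equivalent.*

*(i) For every $\epsilon>0$, Wilks' limit holds with tuning parameter $(1+\epsilon)\eta_n$.*

*(ii) For every $\epsilon>0$, fusion holds with tuning parameter $(1+\epsilon)\eta_n$.*

*(iii) For every $\epsilon>0$, $\Pr\{2\|g\|_{\mathcal G}\le(1+\epsilon)\eta_n\}\to1$.*

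*They are true whenever Wilks' limit holds with $\eta_n$ itself, and they imply $\eta_n/(\sqrt n\,\sigma)\to\infty$.*

Giving up exact fusion therefore cannot save even a constant factor in the penalty. The threshold becomes Gaussian under one more assumption.

**Assumption 3.** For every $\epsilon>0$, $N\Pr\{\|g(X;\theta_0)\|>\epsilon\sqrt n/\log K\}\to0$.

Assumption 3 follows from Assumption 2 when $K$ is bounded. It also holds if $g(X;\theta_0)$ has $q>2$ moments and $K(\log K)^q=O(n^{q/2-1})$, or if $g(X;\theta_0)$ is bounded and $\log K=o(\sqrt n)$. Let $\gamma_\Sigma=\mathrm E\|Z\|_{\mathcal G}$, where $Z_1,\dots,Z_K$ are independent $\mathcal N(0,\Sigma)$ vectors.

**Theorem 2.3.** *Under Assumptions 1–3, statements (i)–(iii) of Theorem 2.2 hold if and only if*

$$
\liminf_{n\to\infty}\frac{\eta_n}{2\sqrt n\,\gamma_\Sigma}\ge1\qquad\text{and}\qquad\frac{\eta_n}{\sqrt n\,\sigma}\to\infty .
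$$

We now turn to the first condition in (1). Empirical likelihood is known to behave irregularly when the moment condition is false (Schennach, 2007). A few observations can then carry much of the weight, and the answer depends on whether $r=1$.

**Theorem 2.4.** *Suppose Assumption 1 holds, and fix $r\ge1$ and $q\in[2,\infty)$. Fusion holds in every model satisfying Assumption 2, at every fixed $\theta$ with $\mathrm E\|g(X;\theta)\|^q<\infty$, if and only if*

$$
\frac{\eta_n}{n\,\nu_1}\to\infty\quad\text{when }r=1,\qquad\qquad\liminf_{n\to\infty}\frac{\eta_n}{n^{1+1/q}\,\nu_{1+1/q}}>0\quad\text{when }r\ge2 .
$$

Du and Wang (2024) state no moment condition at $\theta$, but their proof uses asymptotic normality of the local averages of $g(X;\theta)$. The comparable case is thus $q=2$.

These larger penalties are not needed for inference. Lemma A.1 shows that $W(\theta)\ge W^*(\theta)$ for all $\theta$ and $\eta_n$, so the distributed test rejects whenever the pooled test does. This leads to the following corollary.

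**Corollary 2.5.** *Suppose Assumptions 1 and 2 and condition (2) hold. For fixed $a>0$, let $\mathcal R=\{\theta:W(\theta)\le a\}$ and $\mathcal R^*=\{\theta:W^*(\theta)\le a\}$. Assume that $\|g(X;\theta)-g(X;\theta_0)\|\le L(X)\|\theta-\theta_0\|$ near $\theta_0$ with $\mathrm EL(X)^2<\infty$, and that $\sup_{\theta\in\mathcal R^*}\|\theta-\theta_0\|=O_p(N^{-1/2})$. Then $\mathcal R=\mathcal R^*$ with probability tending to one.*

## 3. Specific Network Structures

Let $\kappa=\min_{S\in\mathcal S}|\partial S|$ be the edge connectivity.

**Corollary 3.1.** *Suppose Assumption 1 holds.*

*(a) We have $n^\alpha\nu_\alpha\le N^\alpha/\kappa$ for $\alpha>0$, and (2) holds whenever $\kappa\eta_n/\sqrt N\to\infty$.*

*(b) If the average degree is $O(\kappa)$, then $n^\alpha\nu_\alpha\asymp N^\alpha/\kappa$, and (2) is equivalent to $\liminf\kappa\eta_n/\sqrt N>0$ together with $\eta_n/(\sqrt n\,\sigma)\to\infty$.*

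*(c) There are networks with $K\to\infty$, $\nu\asymp1$ and $\psi\asymp\sqrt{\log\log K}$.*

Part (a) lowers the second order in (1) by a factor $\kappa\sqrt{K\log K}$ on every connected network. With Theorem 2.4 and $q=2$, it lowers the first order from $N^2$ to $N^{3/2}/\kappa$, and to $N/\kappa$ when $r=1$. For $K\to\infty$, part (b) gives the following exact conditions.

| Network | Order of $\kappa$ | Order of $\sigma$ | Condition (2) |
|---|---|---|---|
| Path or cycle | $1$ | $\sqrt K$ | $\eta_n/\sqrt N\to\infty$ |
| Star or square grid | $1$ | $1$ | $\liminf\eta_n/\sqrt N>0$ |
| Complete graph | $K$ | $1/K$ | $\liminf\eta_n/\sqrt{n/K}>0$ |

On well-connected networks the constant in Theorem 2.3 can be computed.

**Corollary 3.2.** *Suppose Assumptions 1–3 hold and $K\to\infty$. Suppose all degrees are $(1+o(1))d$ uniformly, where $d/\log K\to\infty$, and $|\partial S|\ge c_0d|S|$ for all $S\in\mathcal S$ and a fixed $c_0>0$. Put*

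$$
\eta_n^\circ=d^{-1}\sqrt{8\|\Sigma\|\,n\log K}.
$$

*Fusion at $\theta_0$ and Wilks' limit both hold if $\liminf\eta_n/\eta_n^\circ>1$, and both fail if $\liminf\eta_n/\eta_n^\circ<1$.*

The simulations of Du and Wang (2024) use Erdős–Rényi graphs with edge probability $p_g$. If $Kp_g/\log K\to\infty$, these graphs meet the network hypotheses with $d=Kp_g$, with probability tending to one. Indeed, Chernoff's inequality controls the degrees and gives $\Pr(|\partial S|<d|S|/4)\le e^{-d|S|/16}$, and the sum of these bounds over $\mathcal S$ tends to zero. The second order in (1) then exceeds the threshold by a factor of order $K^2p_g$.

## 4. Discussion

The penalty needed for decentralized empirical likelihood is governed by the small cuts of the network. Theorem 2.1 gives the exact requirement when only a finite nonsingular covariance is assumed, and Theorem 2.3 shows how much can be saved when the tails are lighter. The simple rule $\kappa\eta_n/\sqrt N\to\infty$ is always sufficient for Wilks' limit under Assumptions 1 and 2.

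Our results concern the exact minimizer of $\ell_{lasso}$, not the number of iterations needed to compute it. They assume identically distributed data, equal local sample sizes and fixed $r$. For a single model, they leave open what happens within a factor $1+o(1)$ of the threshold.

## Appendix: Proof of the main results

### A.1. Notation and auxiliary lemmas

We write $\eta=\eta_n$. The letters $C,c$ denote positive constants that do not depend on $n$ or the network. For an array $x=(x_{ij})$, put $x(S)=\sum_{i\in S}\sum_jx_{ij}$ and define the seminorms

$$
T(x)=\max_{S\in\mathcal S}\frac{\|x(S)\|}{|\partial S|},\qquad R(x)=\max_{S\in\mathcal S}\frac{Q_S(x)}{|\partial S|},\qquad Q_S(x)=\Big(\sum_{i\in S}\sum_j\|x_{ij}\|^2\Big)^{1/2}.
$$

Since $T$ depends only on the node totals $x_i$, we also apply it to vectors indexed by nodes. With $\bar x=x(\mathcal V)/K$ subtracted from each node total,

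$$
T(x-\bar x)\le\|x\|_{\mathcal G}\le\sqrt r\,T(x-\bar x),\qquad |T(x-\bar x)-T(x)|\le\sigma\|x(\mathcal V)\|/\sqrt K.\tag{A.1}
$$

For the first inequality, take $u$ constant on $S$ and zero elsewhere. For the second, scalar $x$ with sum zero and scalar $u$ satisfy

$$
\sum_ix_iu_i=\int x(\{u>t\})\,dt\le T(x)\int|\partial\{u>t\}|\,dt=T(x)P(u),
$$

where level sets with more than $K/2$ nodes are replaced by their complements. Now sum over the coordinates. The third inequality follows from $|S|/|\partial S|\le\sigma\sqrt K$. The Cauchy–Schwarz inequality also gives

$$
T(x)+R(x)\le2\sqrt n\,\sigma\,Q_{\mathcal V}(x).\tag{A.2}
$$

Besides classical inequalities, we use four published results.

**(F1)** Let $\mathcal C$ be a class of subsets of a finite set that contains $\emptyset$ and has VC dimension at most $D$, where $D\ge1$. Let $a$ be a real vector with $\sum_{i\in A}a_i^2\le b^2\|a\|^2$ for all $A\in\mathcal C$. For independent Rademacher or standard normal $\varepsilon_i$,

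$$
\mathrm E\max_{A\in\mathcal C}\Big|\sum_{i\in A}\varepsilon_ia_i\Big|\le C\|a\|\int_0^{\min(b,1)}\sqrt{D\log(2/t)}\,dt\le C\sqrt D\,b^{1/4}\|a\|.
$$

See van der Vaart and Wellner (1996, Corollary 2.2.8 and Theorem 2.6.4).

**(F2)** Let $\xi_i$ be independent centered vectors with finite fourth moments in a separable Banach space. Let $s^2$ be the supremum of $\sum_i\mathrm Ef(\xi_i)^2$ over linear functionals $f$ of norm at most one. Then, for $t>0$ and an absolute constant $C$,

$$
\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge2\mathrm E\Big\|\sum_i\xi_i\Big\|+t\Big)\le e^{-t^2/(3s^2)}+Ct^{-4}\sum_i\mathrm E\|\xi_i\|^4 .
$$

See Einmahl and Li (2008, Theorem 4 of the arXiv version).

**(F3)** If $\xi$ has independent centered real coordinates bounded by $B$, and $Z$ is standard normal, then $\mathrm EF(\xi)\le CB\,\mathrm EF(Z)$ for every seminorm $F$. This combines symmetrization, contraction and Gaussian comparison (Ledoux and Talagrand, 1991, Chapters 4 and 6).

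**(F4)** Let $Y$ be a sum of independent centered vectors in $\mathbb R^r$, each of norm at most $B$. For each $t>0$, $Y$ can be coupled with a centered normal vector $Z$ of the same covariance so that $\Pr(\|Y-Z\|>t)\le Ce^{-ct/B}$, with constants depending only on $r$. See Zaitsev (1987), and Berthet and Mason (2006) for this form.

On $\mathcal H$, put

$$
w_{ij}=(1+\widehat\lambda^{*\top}g_{ij})^{-1},\qquad y_{ij}=w_{ij}g_{ij},\qquad\widehat\eta=2\|y\|_{\mathcal G},\qquad\Delta=W-W^*.
$$

The equation defining $\widehat\lambda^*$ is $y(\mathcal V)=0$. Since $w_{ij}=1-\widehat\lambda^{*\top}y_{ij}$, we have $\sum w_{ij}=N$. The criterion in part (a) below is the vector form of Theorem 1 of Ben-Ameur, Bianchi and Jakubowicz (2013).

**Lemma A.1.** *Under Assumption 1, the following hold on $\mathcal H$.*

*(a) $\ell_{lasso}$ has a minimizer. If $\eta>\widehat\eta$, then $\widehat\Lambda^*$ is the unique minimizer. If $\eta<\widehat\eta$, it is not a minimizer.*

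*(b) $\Delta\ge0$. If $\Delta\le1/2$, then $\widehat\eta\le\eta+4\sqrt{r\Delta}\,R(y)$, and $\|y(S)\|\le\eta|\partial S|/2+2\sqrt\Delta\,Q_S(y)$ for all $S\in\mathcal S$.*

*(c) If $W^*\le a$, then $\widehat\eta\le C_a\{T(g)+R(g)\}$, where $C_a$ depends only on $a$ and $r$.*

*Proof.* (a) Suppose $\ell_{lasso}(tu)\le0$ for all $t>0$. A positive penalty grows linearly in $t$, while the other terms decrease at most logarithmically, so $P(u)=0$. Then all $u_i$ are equal and $u_1^\top g_{ij}\ge0$ for all $i,j$, which forces $u=0$ on $\mathcal H$. The closed convex set $\{\ell_{lasso}\le0\}$ is therefore compact, and a minimizer exists.

The directional derivative of $\ell_{lasso}$ at $\widehat\Lambda^*$ along $u$ is $-2\sum_iy_i^\top u_i+\eta P(u)$. If $\eta<\widehat\eta$, it is negative for some $u$. If $\eta>\widehat\eta$, it is positive whenever $P(u)>0$. By convexity, every minimizer then has equal components and so equals $\widehat\Lambda^*$.

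(b) Put $\rho_{ij}=(1+\widehat\lambda^{*\top}g_{ij})/(1+\widehat\lambda_i^\top g_{ij})$ and $z_{ij}=\rho_{ij}y_{ij}$. Optimality of $\widehat\Lambda$ gives, for all $u$,

$$
2\sum_iz_i^\top u_i\le\eta\{P(\widehat\Lambda+u)-P(\widehat\Lambda)\}\le\eta P(u).
$$

Hence $z(\mathcal V)=0$ and $2\|z\|_{\mathcal G}\le\eta$. Taking $u=\widehat\Lambda^*-\widehat\Lambda$ in the first inequality gives $\sum(\rho_{ij}-1)\le0$. With $\phi(t)=t-1-\log t$,

$$
\Delta=-2\sum\log\rho_{ij}\ge2\sum\phi(\rho_{ij})\ge0 .
$$

If $\Delta\le1/2$, then all $\rho_{ij}\le2$, because $\phi(2)>1/4$. On $(0,2]$ we have $\phi(t)\ge(t-1)^2/8$, so $\sum(\rho_{ij}-1)^2\le4\Delta$. Thus $\|y(S)-z(S)\|\le2\sqrt\Delta\,Q_S(y)$, and both claims follow from (A.1).

(c) Since $\sum w_{ij}=N$, we have $2\sum\phi(w_{ij})=W^*\le a$. As in (b), $\sum(w_{ij}-1)^2$ is then bounded in terms of $a$. Hence $T(y-g)\le C_aR(g)$, and (A.1) completes the proof. ∎

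The next lemma is the usual expansion of Owen (1990).

**Lemma A.2.** *Under Assumption 2 and along a local sequence, $\Pr(\mathcal H)\to1$, $W^*=O_p(1)$, $\max|w_{ij}-1|=o_p(1)$, and $\widehat\lambda^*=N^{-1}\Sigma^{-1}g(\mathcal V)+o_p(N^{-1/2})$. Moreover, $W^*(\theta_0)\overset d\to\chi^2_{(r)}$.*

*Proof.* Locality gives $g(\mathcal V)=O_p(\sqrt N)$ and $N^{-1}\sum g_{ij}g_{ij}^\top=\Sigma+o_p(1)$. By uniform integrability it also gives $\max\|g_{ij}\|=o_p(\sqrt N)$. Therefore, uniformly over bounded sets of $u\in\mathbb R^r$,

$$
\sum_i\ell_i(u/\sqrt N)=-2u^\top g(\mathcal V)/\sqrt N+u^\top\Sigma u+o_p(1).
$$

With probability arbitrarily close to one, this convex function is positive on a sphere of large fixed radius. Off $\mathcal H$ it would be nonpositive along a ray. Thus $\Pr(\mathcal H)\to1$ and its minimizer is $O_p(1)$. The remaining claims follow from the expansion and the central limit theorem. ∎

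Partition the nodes into layers $V_h=U_h\setminus U_{h-1}$, $h\ge0$, where $U_{-1}=\emptyset$. Then $|V_h|\le v_h\le\nu^24^h$, and every $S\in\mathcal S$ that meets $V_h$ has $|\partial S|>2^{h-1}$.

**Lemma A.3.** *Under Assumption 1, for $0\le h\le k$, the class $\{S\cap V_h:S\in\mathcal S_k\}\cup\{\emptyset\}$ has VC dimension at most $C(k-h+1)2^{k-h}$.*

*Proof.* Suppose $D\ge1$ nodes of $V_h$ are shattered. Give them distinct nonzero binary labels of length $L=\lceil\log_2(D+1)\rceil$. Choose $S_1,\dots,S_L\in\mathcal S_k\cup\{\emptyset\}$ so that $S_l$ contains exactly those labeled nodes whose $l$th digit is one.

For each labeled node, let $A$ be the set of all nodes with the same membership pattern in $S_1,\dots,S_L$. These $D$ sets are disjoint. Each meets $V_h$ and lies inside some $S_l$, so $A\in\mathcal S$ and $|\partial A|>2^{h-1}$. An edge leaving $A$ belongs to some $\partial S_l$, and an edge leaves at most two of the sets. Consequently $D2^{h-1}\le2L2^k$, that is,

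$$
D\le4\cdot2^{k-h}\lceil\log_2(D+1)\rceil .
$$

Bounding the last factor by $C\sqrt D$ gives $D\le C4^{k-h}$. Substituting this into the logarithm proves the lemma. ∎

The following maximal inequality is the main step.

**Lemma A.4.** *Suppose Assumption 1 holds, and let $x_{ij}$ be independent, identically distributed, centered vectors in $\mathbb R^r$. With $C$ depending only on $r$,*

$$
\mathrm E\{T(x)+R(x)\}\le C\sqrt n\,(\nu+\psi)\,(\mathrm E\|x_{11}\|^2)^{1/2}.\tag{A.3}
$$

*If $\|x_{11}\|\le B$ almost surely, then*

$$
\mathrm E\{T(x)+R(x)\}\le CB\sqrt n\,(\psi+\psi^{1/4}\nu^{3/4}).\tag{A.4}
$$

*Proof.* Treating the coordinates separately, we may take $r=1$. For independent signs $\varepsilon_{ij}$, Khintchine's inequality and symmetrization give $\mathrm ER(x)\le C\,\mathrm ET(\varepsilon x)\le C\,\mathrm ET(x)$. It remains to bound $\mathrm ET(x)$.

For $Y\in\mathbb R^K$, put $M_k(Y)=2^{-k}\max_{S\in\mathcal S_k}|Y(S)|$, omitting indices with $\mathcal S_k$ empty. Then $T(Y)\le2\sup_kM_k(Y)$. By the definition of $\psi$, for $t\ge3$,

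$$
\sum_k\exp\{-t^2\psi^2/(3\sigma_k^2)\}\le\sum_{l\ge1}(l+1)^{-t^2/3}\le Ct^{-4}.\tag{A.5}
$$

*Step 1: one cut size.* Let the $Y_i$ be independent and centered, with variances at most one. Symmetrize and apply (F1) with $b=1$ on each layer. Lemma A.3 gives

$$
\mathrm EM_k(Y)\le C2^{-k}\sum_{h\le k}\sqrt{(k-h+1)2^{k-h}}\;\nu2^h\le C\nu.\tag{A.6}
$$

For a standard normal $Z\in\mathbb R^K$, apply (F1) on each nonempty layer with $a_i=1$ and $b^2=m_k/|V_h|$. This gives

$$
\mathrm EM_k(Z)\le C2^{-k}\sum_{h\le k}\sqrt{(k-h+1)2^{k-h}}\,(\sigma_k2^k)^{1/4}(\nu2^h)^{3/4}\le C\psi^{1/4}\nu^{3/4}.
$$

*Step 2: bounded variables.* The function $M_k$ is $\sigma_k$-Lipschitz. Gaussian concentration and (A.5) give, for $t\ge3$,

$$
\Pr\{\sup_kM_k(Z)>C\psi^{1/4}\nu^{3/4}+t\psi\}\le Ct^{-4}.
$$

Integrating bounds $\mathrm ET(Z)$. By (F3), $\mathrm ET(x)\le CB\sqrt n\,\mathrm ET(Z)$, which proves (A.4).

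*Step 3: finite variance.* Normalize so that $\mathrm Ex_{11}^2=1$, and let $Y_i=n^{-1/2}\sum_jx_{ij}$. For $i\in V_h$, let $Y_i'$ be $Y_i1\{|Y_i|\le\nu2^h\}$ minus its mean, and let $Y_i''=Y_i-Y_i'$. A node of $V_h$ enters $M_k$ only when $k\ge h$. Hence

$$
\mathrm E\sup_kM_k(Y'')\le2\sum_h2^{-h}|V_h|\,\mathrm E\big[|Y_1|1\{|Y_1|>\nu2^h\}\big]\le2\nu^2\,\mathrm E\Big[|Y_1|\sum_{h:\,2^h<|Y_1|/\nu}2^h\Big]\le4\nu .
$$

Next, $M_k(Y')$ is the maximum norm of the sum of the vectors $\xi_i^{(k)}=2^{-k}Y_i'\,(1\{i\in S\})_{S\in\mathcal S_k}$. For these vectors, (F2) applies with $s^2\le\sigma_k^2$. Also,

$$
\begin{aligned}
\sum_k\sum_i\mathrm E\|\xi_i^{(k)}\|_\infty^4&\le16\sum_k16^{-k}v_k\,\mathrm E\big[Y_1^41\{|Y_1|\le\nu2^k\}\big]\\
&\le16\nu^2\,\mathrm E\Big[Y_1^4\sum_{k:\,2^k\ge|Y_1|/\nu}4^{-k}\Big]\le C\nu^4 .
\end{aligned}
$$

Summing (F2) over $k$ and using (A.5) and (A.6), we obtain, for $t\ge3$,

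$$
\Pr\{\sup_kM_k(Y')>C\nu+t(\nu+\psi)\}\le Ct^{-4}.
$$

Integration proves (A.3). ∎

### A.2. Proof of Theorem 2.1

**(c) implies (a).** Fix $B>0$. Write $g(X;\theta_n)=\mu_n+g'+g''$, where $\mu_n$ is the mean and $g'$ is the centered version of $g(X;\theta_0)1\{\|g(X;\theta_0)\|\le B\}$. Then $g''$ is centered, and locality gives

$$
\limsup_n\mathrm E\|g''\|^2\le\tau_B^2:=\mathrm E\big[\|g(X;\theta_0)\|^21\{\|g(X;\theta_0)\|>B\}\big].
$$

Apply (A.2), (A.4) and (A.3) to the three terms, respectively:

$$
\mathrm E\{T(g)+R(g)\}\le C\sqrt n\,\big\{\sigma\sqrt N\|\mu_n\|+B(\psi+\psi^{1/4}\nu^{3/4})+(\tau_B+o(1))(\nu+\psi)\big\}.
$$

Under (2), $\sqrt n\,\nu=O(\eta)$ and $\sqrt n\,\sigma\le2\sqrt n\,\psi=o(\eta)$. Divide by $\eta$, let $n\to\infty$, and then let $B\to\infty$. This gives

$$
T(g)+R(g)=o_p(\eta).\tag{A.7}
$$

Lemmas A.2 and A.1(c) now give $\widehat\eta=o_p(\eta)$, and Lemma A.1(a) proves fusion.

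**(a) implies (b).** Take $\theta_n=\theta_0$ and use Lemma A.2.

**(b) implies (c).** We use Theorem 2.2, whose proof does not rely on Theorem 2.1. Dividing $g$ by a positive constant has the same effect on $W$ as multiplying $\eta$ by it. Thus (b) gives Wilks' limit with every fixed positive multiple of $\eta_n$. By Theorem 2.2, $\sqrt n\,\sigma=o(\eta)$ and $\|g\|_{\mathcal G}=o_p(\eta)$. By (A.1),

$$
T(g)=o_p(\eta)\tag{A.8}
$$

in every model satisfying Assumption 2. Every centered law with finite nonsingular covariance arises in such a model, by taking $g(X;\theta)=X-\theta$. We apply (A.8) to two laws.

*The condition on $\psi$.* Let $g$ have independent Rademacher coordinates, and let $g^{(1)}$ be the first. Choose $l$ attaining the maximum that defines $\psi$, and put $s=\sigma_{(l)}$ and $\beta=\log_2(l+1)$. Since every $\sigma_k\le\psi=s\sqrt\beta$, there are $l$ indices $k$ with

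$$
s^24^k\le m_k\le\beta s^24^k .
$$

List them in increasing order and keep every $h$th one, starting with the first, where $h=1+\lceil\log_4\beta\rceil$. This leaves $k_1<\dots<k_L$ with $L=\lceil l/h\rceil$ and $m_{k_{u+1}}\ge4m_{k_u}$. Since $h\le C\sqrt l$, we have $\log(L+1)\ge c\beta$.

Choose $S_u\in\mathcal S_{k_u}$ of size $m_{k_u}$, and put $A_u=S_u\setminus\bigcup_{u'<u}S_{u'}$. Then $|A_u|\ge\frac23m_{k_u}\ge\frac234^{u-1}$. Let $z$ be the upper $1/(4L)$ quantile of the standard normal law, so that $z\ge c\sqrt\beta$. By the Berry–Esseen theorem, the probabilities $p_u=\Pr\{g^{(1)}(A_u)\ge z\sqrt{n|A_u|}\}$ satisfy

$$
\sum_up_u\ge\frac14-\sum_u(n|A_u|)^{-1/2}\ge\frac14-\frac3{\sqrt n}.
$$

Condition on the data in $S_1,\dots,S_{u-1}$. By symmetry, the event $|g^{(1)}(S_u)|\ge z\sqrt{n|A_u|}$ has conditional probability at least $p_u$. So one of these events occurs with probability at least $1-e^{-1/4}-o(1)$, and then

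$$
T(g)\ge zs\sqrt{2n/3}\ge c\sqrt n\,\psi .
$$

By (A.8), $\sqrt n\,\psi=o(\eta)$.

*The condition on $\nu$.* Suppose $\liminf\eta/(\sqrt n\,\nu)=0$. Let $k=k(n)$ attain the maximum that defines $\nu$. Put $a_n=2^k\eta_n$ and $s_n=nv_k\ge n$, so that $a_n^2/s_n=\eta_n^2/(n\nu^2)$. Choose an infinite set $I$ of sample sizes with

$$
\sum_{n\in I}1/s_n<1,\qquad\sum_{n\in I}a_n^2/s_n<\infty .
$$

Let the law of $\xi$ put mass $1/s_n$ at $a_n$ for each $n\in I$, and the remaining mass at $1$. Let $g$ be $\xi$ times an independent Rademacher vector. Assumption 2 holds.

For $n\in I$, with probability at least $1-e^{-1}$, one of the $s_n$ observations in $U_k$ has $\xi_{ij}=a_n$. Given all the $\xi_{ij}$, choose $S\in\mathcal S_k$ containing its node. Reversing the sign of that observation changes $g^{(1)}(S)$ by $2a_n$, so $|g^{(1)}(S)|\ge a_n$ with conditional probability at least $1/2$. Therefore $\Pr\{T(g)\ge\eta\}\ge(1-e^{-1})/2$ for $n\in I$, contradicting (A.8). ∎

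### A.3. Proof of Theorem 2.2

Statement (ii) implies (i) by Lemma A.2. We prove two claims.

- **Claim A.** Wilks' limit with $\eta_n$ implies (iii).
- **Claim B.** Statement (iii) implies (ii) and $\sqrt n\,\sigma=o(\eta)$.

Applying Claim A to each $(1+\epsilon)\eta_n$ shows that (i) implies (iii), so these claims prove the theorem.

Under the hypothesis of Claim A, $W\ge W^*\ge0$ and the two statistics have the same limit law. Hence the nonnegative variable $e^{-W^*}-e^{-W}$ has mean tending to zero. Since $W^*=O_p(1)$, it follows that $\Delta=o_p(1)$.

*Step 1: either hypothesis gives $\sqrt n\,\sigma=o(\eta)$.* Let $S$ attain $\sigma$, and put $\pi=|S|/K\le1/2$. The central limit theorem, applied on $S$ and on its complement, gives

$$
\frac{g(S)-\pi g(\mathcal V)}{\sqrt{n|S|(1-\pi)}}\overset d\to\mathcal N(0,\Sigma).
$$

The limit has unbounded support, so it suffices to prove

$$
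\|g(S)-\pi g(\mathcal V)\|\le\eta|\partial S|+o_p(\sqrt{n|S|}).\tag{A.9}
$$

Under (iii), this follows from (A.1). For Claim A, use the identity

$$
y_{ij}-g_{ij}=-w_{ij}g_{ij}g_{ij}^\top\widehat\lambda^*.\tag{A.10}
$$

Lemma A.2 and the law of large numbers give $y(S)=g(S)-\pi g(\mathcal V)+o_p(\sqrt{n|S|})$ and $Q_S(y)=O_p(\sqrt{n|S|})$. Now (A.9) follows from Lemma A.1(b).

*Step 2: linearization.* By Step 1, we can choose $B_n\to\infty$ with $B_n^2\sqrt n\,\sigma=o(\eta)$. By Markov's inequality, $J_n=\sum\|g_{ij}\|^21\{\|g_{ij}\|>B_n\}$ is $o_p(N)$. For all $S\in\mathcal S$,

$$
Q_S(g)^2\le B_n^2n|S|+\sqrt{J_n}\,Q_S(g),\qquad n|S|/|\partial S|\le\sqrt{nN}\,\sigma .
$$

By (A.10) and Lemma A.2, $\|y(S)-g(S)\|\le O_p(N^{-1/2})Q_S(g)^2$ uniformly in $S$. This bounds $T(y-g)$. Using also (A.1) and $\sigma\|g(\mathcal V)\|/\sqrt K=o_p(\eta)$, we get

$$
T(y-g)+\|y-g\|_{\mathcal G}=o_p(1)\{\eta+R(g)\}.\tag{A.11}
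$$

*Step 3: either hypothesis gives $R(g)=O_p(\eta)$.* First,

$$
\Pr\{T(g)\le3\eta+R(g)/8\}\to1.\tag{A.12}
$$

Under (iii), this follows from (A.1) and Step 1. For Claim A, it follows from (A.11) and the bound

$$
2T(y)\le\widehat\eta\le\eta+o_p(1)R(g)\tag{A.13}
$$

given by Lemma A.1(b).

Let $g^\dagger$ be an independent copy of the array $g$, and put $x=g-g^\dagger$. Let $S$ attain $R(g)$, with ties broken in a fixed order. Since $S$ is independent of $g^\dagger$, Markov's inequality gives $Q_S(g^\dagger)/|\partial S|=O_p(\sqrt n\,\sigma)=o_p(\eta)$. Thus, with probability tending to one, $R(g)\le R(x)+\eta$, and likewise $R(g^\dagger)\le R(x)+\eta$. Applying (A.12) to both copies yields

$$
\Pr\{T(x)>7\eta+R(x)/4\}\to0 .
$$

The entries of $x$ are independent and symmetric. Multiplying them by independent signs $\varepsilon_{ij}$ changes neither the law of $x$ nor the value of $R(x)$. Given $x$, the norm of the signed sum over a set $S$ has second moment $Q_S(x)^2$ and fourth moment at most $3Q_S(x)^4$. The Paley–Zygmund inequality, applied to a set attaining $R(x)$, gives $\Pr\{T(\varepsilon x)\ge R(x)/2\mid x\}\ge3/16$. Consequently

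$$
\tfrac3{16}\Pr\{R(x)>28\eta\}\le\Pr\{T(x)>7\eta+R(x)/4\}\to0 .
$$

Hence $R(g)\le29\eta$ with probability tending to one.

*Step 4: conclusion.* Under either hypothesis, (A.11) now gives $\widehat\eta=2\|g\|_{\mathcal G}+o_p(\eta)$. Claim A follows from (A.13), and Claim B follows from Lemma A.1(a) and Step 1. ∎

### A.4. Proof of Theorem 2.3

It suffices to prove

$$
n^{-1/2}\|g\|_{\mathcal G}=\{1+o_p(1)\}\gamma_\Sigma+O_p(\sigma).\tag{A.14}
$$

Indeed, (iii) implies $\sqrt n\,\sigma=o(\eta)$. Under that relation, (A.14) shows that (iii) is equivalent to $\limsup2\sqrt n\,\gamma_\Sigma/\eta\le1$.

Since $g$ is nondegenerate, Assumption 3 implies $\sqrt n/\log K\to\infty$. Choose $\epsilon_n\to0$ so slowly that $B_n=\epsilon_n\sqrt n/\log K\to\infty$ and $N\Pr(\|g_{11}\|>B_n)\to0$. Let $Y_i$ be the centered version of $n^{-1/2}\sum_jg_{ij}1\{\|g_{ij}\|\le B_n\}$. Its covariance $\Sigma_n$ tends to $\Sigma$. The seminorm ignores a shift common to all nodes, so $\|Y\|_{\mathcal G}=n^{-1/2}\|g\|_{\mathcal G}$ with probability tending to one.

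Apply (F4) independently at each node, with the same coupling. We obtain independent standard normal vectors $Z_i$ such that the differences $D_i=Y_i-\Sigma_n^{1/2}Z_i$ are independent and identically distributed, and

$$
\Pr\big(\max_i\|D_i\|>\sqrt{\epsilon_n}\big)\le CK^{1-c/\sqrt{\epsilon_n}}\to0 .
$$

A matrix $A$ applied at every node satisfies $\|Ax\|_{\mathcal G}\le\|A\|\,\|x\|_{\mathcal G}$. In particular, $\mathrm E\|Z\|_{\mathcal G}\le\|\Sigma^{-1/2}\|\gamma_\Sigma$. Truncate the $D_i$ at norm $\sqrt{\epsilon_n}$, remove their common mean, and apply (F3) to each coordinate. This gives $\|D\|_{\mathcal G}=o_p(\gamma_\Sigma)$. Also $\|(\Sigma_n^{1/2}-\Sigma^{1/2})Z\|_{\mathcal G}=o_p(\gamma_\Sigma)$.

Finally, (A.1) shows that $\|\cdot\|_{\mathcal G}$ is $\sqrt r\,\sigma$-Lipschitz on $\mathbb R^{Kr}$. Gaussian concentration gives $\|\Sigma^{1/2}Z\|_{\mathcal G}=\gamma_\Sigma+O_p(\sigma)$, and (A.14) follows. ∎

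### A.5. Proof of Theorem 2.4

Put $\alpha=1$ if $r=1$ and $\alpha=1+1/q$ if $r\ge2$.

**Sufficiency.** Number the observations $t=1,\dots,N$ so that, for every $k$, those in $U_k$ come first. Set $w_t=0$ and $y_t=0$ off $\mathcal H$. By (A.1),

$$
\widehat\eta\le4\sqrt r\,\max_k2^{-k}\sum_{t\le nv_k}\|y_t\|.\tag{A.15}
$$

The pairs $(w_t,y_t)$ are exchangeable. The partial averages of an integrable, nonnegative, exchangeable sequence $\xi_t$ form a reverse martingale. By Doob's inequality,

$$
\Pr\Big(\max_{s\le N}s^{-1}\sum_{t\le s}\xi_t>A\Big)\le\mathrm E\xi_1/A.\tag{A.16}
$$

Let $r=1$. The positive and negative parts of the $y_t$ have equal totals. For one of the two signs of $g_t$, all the weights $w_t$ are at most one. Hence $\sum|y_t|\le2\sum|g_t|$, and $\mathrm E|y_t|\le2\mathrm E|g_t|$. By (A.15) and (A.16), $\widehat\eta=O_p(n\nu_1)$.

Let $r\ge2$. Since $\mathrm Ew_t\le1$, (A.16) gives $\sum_{t\le s}w_t\le sO_p(1)$ uniformly in $s$. For an infinite independent and identically distributed sequence with $q$ moments, $s^{-1/q}\max_{t\le s}\|g_t\|\to0$ almost surely. Thus $\sum_{t\le s}\|y_t\|\le s^\alpha o_p(1)$ uniformly over $n\le s\le N$. By (A.15), $\widehat\eta=o_p(n^\alpha\nu_\alpha)$.

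In both cases $\widehat\eta=o_p(\eta)$, and fusion follows from Lemma A.1(a).

**Necessity.** Suppose the stated condition fails. Let $k=k(n)$ attain $\nu_\alpha$, and put $s_n=nv_k\ge n$, so that $n^\alpha\nu_\alpha=2^{-k}s_n^\alpha$.

*Step 1: the model.* Choose $n_1<n_2<\cdots$ along which $\eta_n/(n^\alpha\nu_\alpha)$ is bounded if $r=1$, and is at most $4^{-m}$ at $n=n_m$ if $r\ge2$. Let $N_m$ be the total sample size at $n_m$, and put

$$
\pi_m=1/s_{n_m},\qquad B_m=2^{-m}\pi_m^{-1/q},\qquad\delta=1/3000 .
$$

By taking the subsequence sparse enough, we may assume

$$
B_{m+1}\ge2B_m,\qquad\sum_{l\ge1}2^{l+3}\pi_l\le\delta,\qquad N_m\sum_{l>m}\pi_l\le\delta .
$$

For $l\ge1$, with probability $\pi_l$, let $X$ have *type $l$* and equal $(2^{-l}-1,\pm B_l,0,\dots,0)$. Otherwise let $X$ have *type $0$* and equal $(1,0,\pm1,\dots,\pm1)$. All signs are fair and independent. When $r=1$, retain only the first coordinate and keep the sign of $B_l$ as a label.

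This law has a finite $q$th moment because $\sum_l\pi_lB_l^q<\infty$, and its support lies in no hyperplane. Take $g(X;\theta)=X-\theta$, $\theta_0=\mathrm EX$ and $\theta=0$. Assumption 2 holds.

*Step 2: an event of positive probability.* Fix $n=n_m$. Adding members of $\mathcal S_k$ one at a time produces a union $U$ with $v_k/4\le|U|\le3K/4$. Form $\lceil s_n/4\rceil$ disjoint pairs of observation positions, each with one position in $U$ and one outside. Let $\mathcal A$ be the event that:

1. for each sign, some pair consists of a type $m$ observation with that sign and a type $0$ observation;
2. at most $N\pi_m/\delta$ observations have type $m$, and none has a larger type;
3. $\sum_{1\le l<m}2^{l+1}\#\{\text{observations of type }l\}\le N/4$;
4. every possible value of type $0$ occurs.

A pair has the required form for a given sign with probability at least $\pi_m/2$. Using disjoint halves of the pairs for the two signs, requirement 1 has probability at least $(1-e^{-1/16})^2-o(1)$, which exceeds $1/300$ for large $m$. By Markov's inequality, requirements 2 and 3 fail with total probability at most $3\delta$. Requirement 4 fails with probability $o(1)$. Thus $\Pr(\mathcal A)\ge1/500$ for large $m$.

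*Step 3: large weights.* On $\mathcal A$, requirements 1 and 4 imply $\mathcal H$. An observation of type $l$, $1\le l<m$, equals $b\tilde g$, where

$$
b=\frac{1-2^{-l}}{1-2^{-m}}\in[1/2,\,1-2^{-l-1}].
$$

Here $\tilde g$ lies on the segment joining the two values of type $m$, because $B_l/b\le B_m$. Therefore $1+\widehat\lambda^{*\top}\tilde g>0$, and the weight of the observation is at most $1/(1-b)\le2^{l+1}$. So types $1,\dots,m-1$ have total weight at most $N/4$.

The first coordinate of $\sum w_tg_t=0$ shows that type $0$ has total weight at most $N/2$. Hence type $m$ has total weight at least $N/4$. Equal observations have equal weights. By requirement 2, for one of the signs, every type $m$ observation with that sign has weight at least $\delta s_n/4$.

*Step 4: a swap.* Condition on the data up to the order within each pair. This determines $\mathcal A$ and $\widehat\lambda^*$, and the orders are independent and uniform. On $\mathcal A$, choose a pair $(t,t')$ as in requirement 1 for the sign found in Step 3, with position $t$ in $U$. Choose $S\in\mathcal S_k$ with $S\subset U$ that contains the node of $t$.

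Swapping this pair changes $y(S)$ by $\pm(y_t-y_{t'})$. With conditional probability at least $1/2$, therefore,

$$
\widehat\eta\ge2T(y)\ge2^{-k}\|y_t-y_{t'}\|.
$$

If $r\ge2$, the second coordinate shows that the right side is at least $2^{-k}\delta s_nB_m/4=\delta2^{-m-2}n^\alpha\nu_\alpha$. This exceeds $\eta$ for large $m$. If $r=1$, the two values have opposite signs, and the right side is at least $\delta n\nu_1/8$. This exceeds $\eta$ after $X$ is multiplied by a large constant, since $\widehat\eta$ scales linearly.

In both cases Lemma A.1(a) shows that, with probability at least $1/1000$ for all large $m$, $\mathcal H$ occurs and $\widehat\Lambda^*$ is not a minimizer. ∎

### A.6. Proof of Corollary 2.5

Lemma A.1(b) gives $\mathcal R\subset\mathcal R^*$. Let $g^0$ be the array at $\theta_0$. With probability tending to one, Lemma A.1(c) and (A.2) give, simultaneously for all $\theta\in\mathcal R^*$,

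$$
\widehat\eta(\theta)\le C_a\Big[T(g^0)+R(g^0)+2\sqrt n\,\sigma\,\|\theta-\theta_0\|\Big\{\sum L(X_{ij})^2\Big\}^{1/2}\Big].
$$

By (A.7) and the hypotheses, the supremum of the right side over $\mathcal R^*$ is $o_p(\eta)$. Lemma A.1(a) then gives $W=W^*$ throughout $\mathcal R^*$ with probability tending to one. ∎

### A.7. Proof of Corollary 3.1

(a) The family $\mathcal S_k$ is empty when $2^k<\kappa$, and $m_k\le v_k\le K$. Hence $\nu_\alpha\le K^\alpha/\kappa$ and $\sigma_{(l)}\le2^{1-l}\sqrt K/\kappa$. In particular, $\psi\le\sqrt K/\kappa$.

(b) Let $\bar d$ be the average degree. At least half of the nodes have degree at most $2\bar d$. Taking $2^k\in[2\bar d,4\bar d)$ gives $\nu_\alpha\ge(K/2)^\alpha/(4\bar d)$, which proves the first claim.

We also have $\sigma_{(l)}\le\sigma$. The geometric mean of the two bounds on $\sigma_{(l)}$ gives $\psi\le C(\sigma\sqrt K/\kappa)^{1/2}$. Together with $\sigma\le2\psi$, this proves the equivalence.

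(c) Take cliques $A_1,\dots,A_{L+1}$ with $|A_k|=4^k$. For $k\le L$, join $A_k$ to $A_{L+1}$ by $2^k$ edges. Then $K\asymp4^L$ and $|A_{L+1}|>K/2$.

Let $k\le L$ and $S\in\mathcal S_k$. Splitting a clique $A_l$ with $l>k$ cuts at least $4^l-1>2^k$ edges. Hence $S$ misses $A_{L+1}$. It also misses $A_l$ for $k<l\le L$, since otherwise it would contain $A_l$ and have $|\partial S|\ge2^l$. Thus $v_k\le2\cdot4^k$. For $k>L$ we use $v_k\le K$.

It follows that $\nu\asymp1$, that $\sigma_k\asymp1$ for $1\le k\le L$, and that $\sigma_k\le C2^{L-k}$ for $k>L$. Therefore $\psi\asymp\sqrt{\log L}\asymp\sqrt{\log\log K}$. ∎

### A.8. Proof of Corollary 3.2

Let $Z_i$ be independent $\mathcal N(0,\Sigma)$ vectors, and put $M=\max_i\|Z_i\|$. Then $M=\{1+o_p(1)\}\sqrt{2\|\Sigma\|\log K}$. Using single nodes in (A.1) gives $\|Z\|_{\mathcal G}\ge\{1-o_p(1)\}M/d$.

For the upper bound, let $H=\{i:\|Z_i\|>(\log K)^{1/4}\}$. Nodes belong to $H$ independently, each with probability $o(1)$. Since $d/\log K\to\infty$, Hoeffding's inequality shows that the largest number of neighbors in $H$ of any node is $o_p(d)$.

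Let each node of $H$ pass its vector in equal shares to its neighbors outside $H$, and call the resulting configuration $Z'$. Each edge carries a vector of norm at most $\{1+o_p(1)\}M/d$. By the definition of the seminorm, $\|Z-Z'\|_{\mathcal G}\le\{1+o_p(1)\}M/d$. Moreover, $\max_i\|Z_i'\|=o_p(M)$, so (A.1) and the bound $|\partial S|\ge c_0d|S|$ give $\|Z'\|_{\mathcal G}=o_p(M/d)$.

Thus $\|Z\|_{\mathcal G}=\{1+o_p(1)\}M/d$. We also have $\|Z\|_{\mathcal G}=\gamma_\Sigma+O_p(\sigma)$ and $\sigma\le1/(c_0d)$. Therefore $2\sqrt n\,\gamma_\Sigma/\eta_n^\circ\to1$ and $\sqrt n\,\sigma=o(\eta_n^\circ)$.

If $\liminf\eta_n/\eta_n^\circ>1$, apply Theorem 2.3 to $\eta_n/(1+\epsilon)$ for a small $\epsilon>0$. Conversely, fusion implies Wilks' limit, which by Theorems 2.2 and 2.3 implies $\liminf\eta_n/\eta_n^\circ\ge1$. ∎
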